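# A Short Proof of the Approximation Bound for Unweighted Feedback Vertex Sets with Blackout Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *feedback vertex set* of an undirected graph is a set of vertices whose removal leaves a forest. Bar-Yehuda, Geiger, Naor, and Roth showed that in an unweighted graph on $n$ vertices a smallest such set can be approximated within the ratio $4-(2/n)$. Their result holds even if certain *blackout* vertices may not be chosen, provided that no cycle consists of blackout vertices only. A short proof of this theorem is given, based on a greedily built union of cycles and one edge count. If the optimum is $\mu\ge 1$, the set obtained has at most $\frac72\mu-1$ vertices, and a set of this size can be found in linear time.

The same count also proves the ratio $4-(2/n)$ for the original algorithm, under the necessary convention that its auxiliary subgraph has no blackout vertex of degree 1.

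## 1 Introduction

Let $G$ be an undirected graph with $n$ vertices and $m$ edges, in which parallel edges and self-loops are permitted. Each vertex is either *allowed* or a *blackout* vertex. A *feedback vertex set* of $G$ is a set of allowed vertices that meets every cycle. Such a set exists exactly when every cycle contains an allowed vertex, and $G$ is then called *valid*. We write $\mu$ for the smallest size of a feedback vertex set of a valid graph $G$. When all vertices are allowed, finding a set of this size is the usual *unweighted feedback vertex set problem*. Blackout vertices arise from the loop cutset problem in Bayesian inference [BaGNR98].

An algorithm has *performance ratio* at most $\rho$ if it always returns a feedback vertex set of size at most $\rho\mu$. The main theorem of Bar-Yehuda, Geiger, Naor, and Roth [BaGNR98, Theorem 7] gives the ratio $4-(2/n)$ for valid graphs. More precisely, their algorithm SubG-2-3 returns at most $4\mu-2$ vertices when $\mu\ge1$. It follows Simonovits [Si67] in using a maximal subgraph whose allowed vertices have degree 2 or 3. Cycles that touch this subgraph in a single vertex need separate treatment, and the analysis passes through a series of reduction graphs before applying a count due to Voss [Vo68].

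The ratio 2, for arbitrary vertex weights, was later obtained by Becker and Geiger [BeG96] and by Bafna, Berman, and Fujito [BaBF99], and the argument was simplified by Chudak, Goemans, Hochbaum, and Williamson [CGHW98]. The shortest deterministic proofs of the theorem that we know of use this local-ratio method. Even on unweighted graphs, they introduce weights, reduce them in rounds, prune the solution in reverse order, and bound a minimal solution in the graph of every round. Roy [Ro26, Appendix C.10] gives a self-contained proof of the ratio 4 that also relies on rounds and minimal solutions. Other approaches use random sampling [BeBG00] or iterative rounding of a linear program [CCK26].

In Section 2 we prove the theorem without weights, graph reductions, pruning, or induction. We collect cycles greedily and stop using an allowed vertex once its degree in their union reaches 4. The output consists of these vertices and one end of each edge outside a spanning forest of the rest of the union. One count, made in the final union, bounds the size of the output by $\frac72\mu-1$ when $\mu\ge1$. That section is the entire proof.

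Two supplements follow. Section 3 gives a linear-time implementation. Section 4 applies the same count to SubG-2-3 itself, after a necessary correction to the definition of its subgraph. The results of [BaGNR98] for general vertex weights are separate theorems and are not treated here.

The idea of working in a subgraph of bounded degree comes from [Si67] and [BaGNR98]. Our counting lemma is standard, and we prove it in full. Its first part is the count of [Vo68] and [BaGNR98, Lemma 6], and its second part is the cycle-rank bound of the local-ratio analyses. Removing vertices of high degree and then one end of each edge outside a spanning forest is also a known step; see, e.g., [Ro26, Section 5.1], where degrees are measured in the whole graph. The new point is to add *whole cycles* and to measure degrees in their union against the threshold 4. This leaves no exceptional cycles to handle.

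## 2 The Unweighted Feedback Vertex Set Problem

From now on $G$ is a valid graph. Cycles are simple; a self-loop and a pair of parallel edges count as cycles. For a subgraph $H$ of $G$, let $d(v)$ denote the degree of $v$ in $H$, with a self-loop counted twice. A vertex is *heavy* if it is allowed and $d(v)\ge4$.

A *spanning forest* of a graph $K$ consists of a spanning tree of each component. The number $r(K)$ of edges outside a spanning forest is the least number of edges whose deletion makes $K$ a forest.

> **Algorithm SubG-2-5** (*Input:* valid graph $G$; *Output:* feedback vertex set $F$ of $G$);
>
> 1. $H\leftarrow$ the empty graph;
>    **while** some cycle $\Gamma$ of $G$ has no heavy vertex and is not contained in $H$ **do** $H\leftarrow H\cup\Gamma$;
> 2. $Y\leftarrow$ the set of heavy vertices;
> 3. Find a spanning forest $T$ of $H-Y$ that includes all edges of $H-Y$ with two blackout ends;
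> 4. Form $W$ by choosing one allowed end of each edge of $H-Y$ outside $T$;
> 5. $F\leftarrow Y\cup W$.

The forest $T$ exists because, in a valid graph, the edges with two blackout ends form no cycle. The algorithm runs in polynomial time: each iteration of Step 1 adds an edge to $H$, and to find $\Gamma$ it suffices to look for an edge outside $H$ that lies on a cycle once the heavy vertices are removed.

A cycle raises a degree by at most 2, and it is added only if its allowed vertices have degree at most 3. Hence, after Step 2:

**(P1)** Every vertex of $H$ has degree at least 2, and every allowed vertex has degree at most 5.

**(P2)** Every cycle of $G-Y$ is contained in $H$.

These are the only properties of $H$ that we use.

**Lemma 1** *The set $F$ is a feedback vertex set of $G$.*

**Proof.** All vertices of $F$ are allowed. By (P2), a cycle that misses $Y$ lies in $H-Y$. It has an edge outside $T$, so it meets $W$. □

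**Lemma 2** *Let $H$ be a nonempty graph with all degrees at least 2, and let $S\subseteq V(H)$ meet every cycle of $H$. Then*

*(a)* $\displaystyle\sum_{v\in V(H)\setminus S}\bigl(d(v)-2\bigr)\;\le\;\Bigl(\sum_{v\in S}d(v)\Bigr)-2$;

*(b)* $\displaystyle r(H-Z)\;\le\sum_{v\in S\setminus Z}\bigl(d(v)-1\bigr)$ *for every $Z\subseteq V(H)$.*

**Proof.** At each $v\in S$, mark at most $d(v)-1$ incident edges so that $v$ has degree at most 1 in the unmarked edges. Since $S$ meets every cycle, the unmarked edges form a forest. A marked edge of $H-Z$ was marked at a vertex of $S\setminus Z$, and (b) follows.

At most $|V(H)|-1$ edges are unmarked, so
$$\sum_{v\in V(H)}\bigl(d(v)-2\bigr)\;=\;2|E(H)|-2|V(H)|\;\le\;2\sum_{v\in S}\bigl(d(v)-1\bigr)-2 .$$
Subtracting $\sum_{v\in S}(d(v)-2)$ from both sides gives (a). □

We can now prove the theorem.

**Theorem 3** *If the valid graph $G$ is a forest, then* SubG-2-5 *returns the empty set. Otherwise it returns a feedback vertex set $F$ with*
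$$|F|\le\tfrac72\mu-1\qquad\text{and}\qquad|F|\le4\mu-2 .$$
*In particular, its performance ratio is at most $4-(2/n)$.*

**Proof.** If $G$ is a forest, then $H$ and $F$ are empty. Otherwise $H$ is nonempty, by (P2). Let $S$ consist of those vertices of a minimum feedback vertex set of $G$ that lie in $H$, and put $a=|S\cap Y|$ and $b=|S\setminus Y|$. The first $a$ vertices have degree at most 5, and the other $b$ have degree at most 3.

In the left-hand sum of Lemma 2(a), every term is nonnegative and each vertex of $Y\setminus S$ contributes at least 2. Thus
$$2\bigl(|Y|-a\bigr)\;\le\;5a+3b-2 .$$
Lemma 2(b) gives
$$|W|\;\le\;r(H-Y)\;\le\;2b .$$
Therefore
$$|F|\;\le\;\bigl(\tfrac72a+\tfrac32b-1\bigr)+2b\;=\;\tfrac72(a+b)-1\;\le\;\tfrac72\mu-1 .$$
For $\mu\ge2$ this is at most $4\mu-2$, and for $\mu=1$ it forces $|F|\le2$. Finally, $4\mu-2\le(4-2/n)\,\mu$ because $\mu\le n$. □

## 3 A Linear-Time Implementation

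The running time stated in [BaGNR98] for SubG-2-3 is linear. To match it, we replace Steps 1 and 2 by a procedure that builds $H$ one edge at a time. The vertices of $H$ are understood to be the ends of its current edges. An edge of $G$ is *free* if it has never been added to $H$ and has no end in the current set $Y$. An iteration of the outer loop is called a *round*.

> **Algorithm Grow** (*Input:* valid graph $G$; *Output:* subgraph $H$ and its set $Y$ of heavy vertices);
>
> $H\leftarrow$ the empty graph; $Y\leftarrow\emptyset$;
>
> **while** there is a free edge **do begin:**
>
> - Add a free edge to $H$;
> - **while** $H$ has a vertex $v$ of degree 1 **do**
>   - **if** some free edge is incident with $v$ **then** add one such edge to $H$
>   - **else** delete from $H$ the edge incident with $v$;
> - $Y\leftarrow$ the set of heavy vertices;
>
> **end.**

**Proposition 4** *The output of* Grow *satisfies* (P1) *and* (P2). *Consequently, a feedback vertex set obeying the bounds of Theorem 3 can be found in any valid graph in time $O(n+m)$.*

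**Proof.** Each edge is added at most once and deleted at most once, so the procedure terminates. Between rounds, $H$ has no vertex of degree 1. Hence no edge present at the start of a round is deleted during that round: both ends of the first such edge would still have degree at least 2. It follows that $Y$ only grows, and that the degree of a vertex does not change after it enters $Y$.

*Property (P1).* Only the upper bound remains to be shown. Fix a round and an allowed vertex $x$ that is not in $Y$ when the round starts. Let
$$\Phi=(\text{number of vertices of degree 1 in }H)+\max\{d(x),3\},$$
so that $\Phi=3$ initially. Adding or deleting an edge makes two unit changes of degree, one at each end. A unit change cannot raise both terms of $\Phi$, so it raises $\Phi$ by at most 1. Thus $\Phi\le5$ after the first edge is added. In each later step, the change at $v$ from degree 1 to degree 0 or 2 lowers $\Phi$ by 1, so the step does not raise $\Phi$. Hence $d(x)\le5$ at the end of the round.

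*Property (P2).* Let $\Gamma$ be a cycle that misses the final set $Y$. No edge is free at termination, so every edge of $\Gamma$ was added at some time. Suppose that one of them was deleted, and consider the first such deletion, made at a vertex $v$ of degree 1. The other edge of $\Gamma$ at $v$ was not in $H$ at that moment, had not been deleted, and had no end in $Y$. It was therefore free, contrary to the rule for deletion. So $\Gamma$ is contained in $H$.

*Running time.* An edge that is not free never becomes free again. All searches for free edges therefore amount to one scan of the edge list and one scan of each incidence list. We store $H$ in doubly linked incidence lists and keep track of its vertices of degree 1. To update $Y$, we inspect only the ends of the edges added in the current round. For Step 3, we contract the trees formed by the edges with two blackout ends and run a graph search. Steps 4 and 5 also take linear time. □

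## 4 The Original Algorithm

Theorem 7 of [BaGNR98] is phrased as a statement about SubG-2-3. We now derive it in that form from Lemma 2.

A *2-3-subgraph* of $G$ is a subgraph in which every allowed vertex has degree 2 or 3 and every blackout vertex has degree at least 2. The definition in [BaGNR98] leaves the degrees of blackout vertices unrestricted, but degree 1 must be excluded. To see this, let $G$ be a cycle of $k$ allowed vertices, each with a pendant blackout neighbor. Then $G$ itself would qualify, and the algorithm below would output all $k$ allowed vertices although $\mu=1$. The correction affects only the choice of the subgraph and places no restriction on the input.

SubG-2-3 takes an inclusion-maximal 2-3-subgraph $H$ and returns $F=X\cup Y\cup W$, where:

- $Y$ is the set of allowed vertices of degree 3 in $H$.
- $X$ is the set of allowed vertices $v$ of degree 2 in $H$ for which $G$ has a cycle $\Gamma_v$ whose only allowed vertex in $V(H)$ is $v$.
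- $W$ is a set of allowed vertices meeting all cycles of $H-X-Y$. It is obtained from a spanning forest with at most one vertex for each omitted edge, so $|W|\le r(H-X-Y)$.

The first two paragraphs of the next proof condense the maximality arguments of [Si67] and [BaGNR98, Lemmas 1 and 2]. The last paragraph replaces the remainder of the original analysis.

**Theorem 5** *Let $G$ be a valid graph that is not a forest. With 2-3-subgraphs defined as above,* SubG-2-3 *returns a feedback vertex set of size at most $4\mu-2$.*

**Proof.** Call a path an *ear* if it has two distinct ends in $V(H)\setminus Y$ and has no edge or inner vertex in $H$. There is no ear, since adding one would enlarge $H$. Let $\Gamma$ be a cycle that misses $Y$ and is not contained in $H$. It has at most one vertex in $H$, or else it would contain an ear. It has an allowed vertex in $H$, or else it could be added to $H$. So $\Gamma$ meets $H$ in exactly one vertex, and that vertex is in $X$. Consequently $H$ is nonempty, and every cycle that misses $X\cup Y$ lies in $H$ and meets $W$. Thus $F$ is a feedback vertex set.

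For distinct $u,v\in X$, the cycles $\Gamma_u$ and $\Gamma_v$ have no allowed vertex in common. Such a vertex would lie outside $H$. By the previous paragraph, the two cycles would then meet $H$ only in $u$ and in $v$, respectively, and their union would contain an ear.

Let $F^*$ be a minimum feedback vertex set. Suppose that it has $a$ vertices in $Y$, $b$ vertices in $H-X-Y$, and $c$ other vertices. Each $\Gamma_v$ contains one of the last $c$ vertices, and no two of these cycles share one, so $|X|\le c$. Lemma 2, applied with $S=F^*\cap V(H)$ and $Z=X\cup Y$, gives
$$|Y|-a\;\le\;3a+2b+2c-2\qquad\text{and}\qquad|W|\le b .$$
Adding these bounds, we obtain $|F|\le4a+3b+3c-2\le4\mu-2$. □

## 5 Discussion

The two algorithms show why the threshold matters. In SubG-2-3, a cycle that touches $H$ at a single allowed vertex of degree 2 cannot be added, and the set $X$ is needed to deal with such cycles. In SubG-2-5 they are added like any other cycle, at the price of larger degrees. Raising the threshold from 3 to 4 more than pays for this, since every heavy vertex then contributes at least 2 to the sum in Lemma 2(a). In the end each vertex of an optimal solution is charged at most $\frac72$: the charge is $1+\frac52$ if it is heavy and $\frac32+2$ if it is not.

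The local-ratio proofs use a count like Lemma 2 as well. They also need a bound on minimal solutions, a decomposition of the weights, and an argument that the pruned output is minimal in every round. Here these three steps are replaced by the immediate properties (P1) and (P2). The local-ratio method does prove more, namely the ratio 2 for arbitrary weights, and we do not know whether the present argument extends to weighted graphs.
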